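# Noisy Interpolation of Sparse Polynomials with Unknown Monomials

Claude

*Autonomous unpublished manuscript*

## Abstract

*Let $f\in\mathbb F_q[x]$ have at most $k$ monomials and degree at most $q/2$. Saraf and Yekhanin proved that $O(k)$ random evaluations determine $f$ despite a small constant fraction of adversarial errors, provided that the monomials of $f$ are known in advance. We remove this assumption when $q$ is prime, and also when the characteristic is at least $(6k)^8$. Over these fields, with high probability a single random set of $O(k)$ points works for all such polynomials at once, and it tolerates any fixed fraction of errors below $1/4$. The number of points is optimal up to a constant factor. A union bound over the monomials gives only $O(k\log q)$.*

*The proof counts sparse polynomials with many roots. We obtain two further results.*

- *Suppose that a polynomial with $k$ terms has at least $\theta(q-1)$ nonzero roots outside the root set of each nonempty sub-sum of at most $k/2$ terms, where $\theta\le 1/2$. Over the fields above there are only $\theta^{-O(k)}$ possibilities for its exponents, up to a common shift modulo $q-1$.*
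- *Over every finite field, $O(k^2)$ random points suffice for noisy interpolation with unknown monomials.*

*Our recovery results are information-theoretic.*

## 1 Introduction

A polynomial is $k$-sparse if it has at most $k$ monomials. Without noise, $2k$ values determine a $k$-sparse polynomial in $\mathbb F_q[x]$ of degree below $q-1$, including its exponents [2]. This paper asks whether a linear number of values is still enough when an adversary corrupts a constant fraction of them.

Saraf and Yekhanin [18] answered the question for known exponents. They showed that a $k$-dimensional linear code of relative distance $\delta$ keeps a constant relative distance when restricted to $O_\delta(k)$ random coordinates. They deduced that, for a fixed set of $k$ exponents bounded by $(1-\delta)q$, the coefficients can be recovered from $O_\delta(k)$ random values with a $\delta/16$ fraction of errors. The point of their bound is that it does not depend on $q$.

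When the exponents are unknown, the code is a union of as many as $q^{\Theta(k)}$ linear codes. A union bound over these gives $O(k\log q)$ points, so the dependence on $q$ returns. As noted in [18], such a dependence is unavoidable for general non-linear codes.

We show that it is avoidable for sparse polynomials. Suppose that $q$ is prime or that the characteristic of $\mathbb F_q$ is at least $(6k)^8$. Our main result (Theorem 13) is that, with high probability,
$$O\left(k\,\epsilon^{-2}\log(1/\epsilon)\right)$$
random points determine *every* $k$-sparse polynomial of degree at most $(1-\delta)q$, even after a $\delta/2-\epsilon$ fraction of its values is corrupted. Over these fields this contains the interpolation theorem of [18]. At least $k$ points are needed even with known exponents and no noise. The fraction $\delta/2$ cannot be raised in general, since for odd $q$ the monomials $1$ and $x^{(q-1)/2}$ agree on almost half of the field.

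For the remaining fields, which are proper extensions of small characteristic, we do not reach a linear bound. There we prove the same statement with $k^2$ in place of $k$. This is still independent of $q$.

### 1.1 Earlier work

For known exponents, the error fraction $\delta/2-\epsilon$ already follows from the theory of Vapnik and Chervonenkis [20], because the zero sets of a $k$-dimensional space of functions have VC dimension at most $k$. Our contribution is the passage to unknown exponents. Work on code sparsification finds small weighted sets of coordinates that preserve the weights of a given linear code [16, 1]. Its extension to non-linear codes [5] loses logarithmic factors in the block length, which here is $q$.

Comer, Kaltofen and Pernet [8] correct $E$ errors with unknown exponents, using $2k(2E+1)$ points of a geometric progression. List decoders with better constants appear in [13, 14]. These algorithms are efficient, but their guarantees need a number of points of order $kE$. Over the reals, $2k+2E$ positive points suffice by Descartes' rule of signs [13]. The finite field analogues of that rule [7, 3, 15] cover the roots by about $q^{1-1/(k-1)}$ cosets of subgroups, and say little once $k$ exceeds $\log q$. Our quadratic bound is close in spirit to those results. We know of no earlier linear bound for unknown exponents, degree proportional to $q$, and a constant fraction of errors.

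### 1.2 Counting sparse polynomials with many roots

Many sparse polynomials have many roots. For example, $(x^{(q-1)/2}-1)h(x)$ vanishes on half of $\mathbb F_q^*$ for every $h$. These roots, however, are already roots of a sub-sum with two terms. We call a polynomial *cohesive* if no sub-sum with at most half of the terms accounts for almost all of its roots. We prove that cohesive polynomials have few possible exponent sets (Theorem 10). A union bound then handles cohesive polynomials, and any other polynomial can be replaced by one with half as many terms.

To count exponent sets, we restrict a polynomial $\sum_j c_jx^{d_j}$ to a short geometric progression $yz^t$. A root in the progression gives an equation of low degree in the unknowns $z^{d_j}$, so Bézout's theorem limits the number of isolated solutions. The difficulty lies in solution sets of positive dimension. We show that on a solution set of dimension $m$, some sub-sum of at most $4k/m$ terms vanishes at most of the roots (Lemma 7). The dependence on $m$ lets us work mostly with progressions of length proportional to $k$, and this is what makes the final bound linear.

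Several ingredients are borrowed. Counting solution sets by Bézout's theorem follows Heintz [12]. Differentiating a vanishing sum is the Wronskian method of Brownawell and Masser [6] and Voloch [21]; see [4] for power sums. The recursion on base-$p$ digits in Lemma 8 follows an idea of Derksen [10]. We use the Kneser theorem of Mirandola and Zémor [17], and a rescaling familiar from tropical linear spaces [19]. The final union bound uses the rank argument of [18] in the form of sample compression [11].

### 1.3 Organization

Section 3 studies roots along geometric progressions, and Section 4 proves the splitting lemma for power sums. Section 5 combines the two to count exponent sets. The interpolation theorem is derived in Section 6.

## 2 Notation

The following conventions hold throughout.

- $p$ is the characteristic of $\mathbb F_q$ and $\overline{\mathbb F}$ is its algebraic closure. We put $G=\mathbb F_q^*$ and $N=q-1$, and $\mu$ is the uniform measure on $G$.
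- Unless its degree is mentioned, a polynomial is viewed as a function on $G$, with exponents in $\mathbb Z_N$. We say that $f=\sum_{j\in[k]}c_jx^{d_j}$ has *$k$ terms* if the $d_j$ are distinct and the $c_j$ are nonzero. Its *support* is $\{d_1,\dots,d_k\}$, and $Z(f)$ is its set of roots in $G$.
- For $B\subseteq[k]$ we put $f_B=\sum_{j\in B}c_jx^{d_j}$, and $\mathbf 1_B$ is the indicator vector of $B$.
- Products, quotients and powers of vectors are coordinatewise. The product of two subspaces is the span of the products of their vectors.
- We call $q$ *$k$-admissible* if $q$ is prime or $p\ge(3k)^8$.
- Logarithms are binary and implied constants are absolute. The letter $t$ denotes an integer.

## 3 Roots along geometric progressions

**Definition 1** *Let $f$ have $k\ge2$ terms. We put*
$$\theta(f)=\min\left\{\mu\left(Z(f)\setminus Z(f_B)\right)\ :\ B\subseteq[k],\ 1\le|B|\le k/2\right\},$$
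*and call $f$ $\theta$-cohesive if $\theta(f)\ge\theta$.*

A *progression* is a sequence $(yz^t)_t$, where $y\in G$ and $z$ generates $G$. In a random progression, $y$ and the generator $z$ are uniform and independent. We first check that a random progression samples every fixed set well.

**Lemma 2** *Let $E\subseteq G$, $L\ge1$ and $\eta>0$. With probability $1-O(\eta^{-2}L^{-1/4})$, a random progression has $yz^t\in E$ for at least $(\mu(E)-\eta)L$ values $t\in[0,L)$.*

**Proof:** The fraction of such $t$ has mean $\mu(E)$. By orthogonality of the characters of $G$ and Parseval's identity, its variance is at most the maximum, over nontrivial characters $\chi$, of
$$\mathbb E_z\Big|\frac1L\sum_{0\le t<L}\chi(z)^t\Big|^2. \tag{1}$$
If $\chi$ has order $n$, then $\chi(z)=e^{2\pi iu/n}$ for a uniform unit $u$ modulo $n$. When $u/n$ is at distance more than $L^{-1/2}$ from the integers, the square in (1) is at most $1/(4L)$.

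The opposite event requires $n\ge\sqrt L$. By inclusion-exclusion its probability is at most $2L^{-1/2}+2\cdot2^{\omega(n)}/\varphi(n)$, where $\omega(n)$ counts the distinct primes dividing $n$. Since $2^{\omega(n)}/\varphi(n)=O(n^{-1/2})$, the quantity (1) is $O(L^{-1/4})$. Chebyshev's inequality gives the lemma. ■

Next we show that the roots of a polynomial with very few terms are essentially periodic.

**Lemma 3** *Let $h\neq0$ have at most $a$ terms, let $0<\eta\le1$, and let $L\ge(6/\eta)^a$. For every progression there is a subgroup of $G$ of index at most $(6/\eta)^a$, and a union $P\subseteq Z(h)$ of its cosets, such that $yz^t\in Z(h)\setminus P$ for at most $\eta L$ values $t\in[0,L)$.*

**Proof:** Let $\alpha=(z^{d_j})_j$, where the $d_j$ are the exponents of $h$. Let $T=\{t\in[0,L):h(yz^t)=0\}$ and $V=\mathrm{span}\{\alpha^t:t\in T\}$. The value $h(yz^t)$ is a fixed linear function of $\alpha^t$, so it is zero for every integer $t$ with $\alpha^t\in V$.

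For a subspace $U\subseteq V$ put $T_U=\{t\in T:\alpha^t\in U\}$. Choose $U$ to maximize $|T_U|-(\eta L/a)\dim U$, and let $v=\dim U\le a$. Comparison with $V$ gives $|T\setminus T_U|\le\eta L$. Comparison with a subspace $U'\subseteq U$ of codimension $r$ gives $|T_U\setminus T_{U'}|\ge r\eta L/a$. Picking basis vectors one at a time, we find at least $v!(\eta L/a)^v$ tuples $(t_1,\dots,t_v)\in[0,L)^v$ for which $\alpha^{t_1},\dots,\alpha^{t_v}$ is a basis of $U$.

Let $M=\lfloor(6/\eta)^a\rfloor\le L$. For each $0\le i\le M$, at least as many tuples in $[0,2L)^v$ give a basis of $\alpha^iU$. A tuple determines its span, so the number of distinct spaces among these is at most
$$(2a/\eta)^v/v!\le(2e/\eta)^a<M+1.$$
Hence $\alpha^nU=U$ for some $1\le n\le M$. The set $P=\{yz^t:\alpha^t\in U\}$ is then a union of cosets of $\langle z^n\rangle$, and it has the required properties. ■

Fix $\theta$. We say that a progression *detects* $B$ for $f$ at length $L$ if $yz^t\in Z(f)\setminus Z(f_B)$ for at least $\theta L/2$ values $t\in[0,L)$. There are too many small sets $B$ for a direct union bound in Lemma 2, but Lemma 3 lets us treat them together.

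**Lemma 4** *There is an absolute constant $0<c_1\le1/2$ with the following property. Let $0<\theta\le1/2$, let $f$ be $\theta$-cohesive with $k$ terms, and put*
$$a=1+\left\lfloor c_1\log k/\log(1/\theta)\right\rfloor. \tag{2}$$
*With probability at least $1/2$, a random progression detects every nonempty $B$ with $|B|<a$, at every length $L\ge k$ that is a power of two.*

**Proof:** We may assume $a\ge2$, so that $k\ge2^{1/c_1}$. Put $M=(24/\theta)^{a-1}\le k^{6c_1}$. The subgroups of $G$ of index at most $M$ have at most $M^2$ cosets in total. Apply Lemma 2 to $Z(f)\cap H$ for each such coset $H$ and each $L$, with $\eta=\theta/(4M)\ge M^{-2}$. The total failure probability is $O(M^6k^{-1/4})$. For small enough $c_1$ this is at most $1/2$, and also $M\le k$.

Suppose that no failure occurs, and fix $B$ and $L$. Lemma 3, applied to $f_B$ with $\eta=\theta/4$, gives a set $P\subseteq Z(f_B)$. Since $|B|\le k/2$, we have $\mu(Z(f)\setminus P)\ge\theta$. The set $Z(f)\setminus P$ is a disjoint union of at most $M$ of the sets $Z(f)\cap H$, so it contains $yz^t$ for at least $3\theta L/4$ values $t\in[0,L)$. At most $\theta L/4$ of these values give roots of $f_B$. ■

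## 4 Vanishing power sums over function fields split

We need two facts from linear algebra. The first is Kneser's theorem for coordinatewise products. For a subspace $U\subseteq K^k$, let $\mathrm{St}(U)=\{x\in K^k:xU\subseteq U\}$.

**Lemma 5** ([17, Lemma 2.7 and Theorem 3.3]) *Let $K$ be any field and let $U,U'\subseteq K^k$ be nonzero subspaces. Then $\mathrm{St}(UU')$ is spanned by the indicator vectors of the blocks of a partition of $[k]$, and*
$$\dim UU'\ge\dim U+\dim U'-\dim\mathrm{St}(UU').$$

The second concerns limits of subspaces. Let $\tau$ be an indeterminate. An element of $K(\tau)$ has a value at $\tau=\infty$ if its degree (numerator minus denominator) is at most $0$. Given $\nu\in\mathbb Z^k$, write $\tau^\nu=(\tau^{\nu_1},\dots,\tau^{\nu_k})$. For a subspace $W\subseteq K(\tau)^k$, let $\overline W\subseteq K^k$ consist of the values at $\infty$ of those vectors of $\tau^\nu W$ that have one. These vectors form a direct summand of a free module over the local ring at $\infty$, so $\dim\overline W=\dim W$.

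**Lemma 6** *For every subspace $W\subseteq K(\tau)^k$ there is a choice of $\nu$ such that, for all $B\subseteq[k]$, the inclusion $\mathbf 1_B\overline W\subseteq\overline W$ implies $\mathbf 1_BW\subseteq W$.*

**Proof:** Take a systematic generator matrix $(w_{ij})$ of $W$, with rows indexed by an information set $I\subseteq[k]$. Form a graph on $[k]$ by joining $i\in I$ to $j\notin I$ whenever $w_{ij}\ne0$. Over any field, the row space of a systematic matrix is closed under multiplication by $\mathbf 1_B$ exactly when no edge of its graph leaves $B$.

The systematic matrix of $\tau^\nu W$ has entries $\tau^{\nu_j-\nu_i}w_{ij}$. Call $\nu$ *feasible* if all of them have degree at most $0$, and call an edge *tight* if its entry has degree $0$. Feasible vectors exist: take $\nu$ large on $I$ and zero elsewhere. Choose a feasible $\nu$ whose graph of tight edges has the fewest connected components.

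Suppose that some edge leaves a component $A$ of the tight graph. Shift $\nu$ on $A$ by one unit at a time, in the direction that raises the degree of this edge, until an edge leaving $A$ becomes tight. The result is feasible and has fewer components, a contradiction. So the tight graph has the same components as the whole graph. The tight graph is the graph of the systematic matrix of $\overline W$, and the lemma follows. ■

In the next two lemmas, $K$ is a field containing $\overline{\mathbb F}$, and we are given $\alpha\in(K^*)^k$ and $T\subseteq\mathbb Z$. We put $V=\mathrm{span}_K\{\alpha^t:t\in T\}$. If $\sum_j\beta_j\alpha_j^t=0$ for all $t\in T$, then $\mathbf 1_B\alpha^t\in V$ forces the sub-sum over $B$ to vanish at $t$.

**Lemma 7** *Suppose that the ratios $\alpha_i/\alpha_j$ generate a field of transcendence degree $m\ge1$ over $\overline{\mathbb F}$. Then there is a nonempty proper subset $B\subset[k]$ with $|B|\le4k/m$ such that $\mathbf 1_B\alpha^t\in V$ for all $t\in T$ outside at most $30k^3/m^2$ residue classes modulo $p$.*

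**Proof:** Dividing $\alpha$ by $\alpha_1$ does not change $V$, and linear dependence is unaffected by field extension. So we may assume that $\alpha_1=1$ and $K=\overline{\mathbb F}(\alpha_2,\dots,\alpha_k)$. Since $\overline{\mathbb F}$ is perfect, the derivations $\partial$ of $K$ over $\overline{\mathbb F}$ form a $K$-space of dimension $m$. The linear map $\partial\mapsto\partial\alpha/\alpha$ is injective, and its values have first coordinate zero. Hence these values and the all-ones vector span a space $\Lambda\subseteq K^k$ of dimension $m+1$. Put $J=\lceil2k/m\rceil$ and $R=\lceil4k/m\rceil$.

*A partition with many blocks.* In the chain $\Lambda\subseteq\Lambda^2\subseteq\dots\subseteq\Lambda^J\subseteq K^k$, some $2\le j\le J$ has $\dim\Lambda^j-\dim\Lambda^{j-1}\le m/2$. By Lemma 5, $\mathrm{St}(\Lambda^j)$ is spanned by the indicators of a partition $\Pi$ with at least $m/2+1$ blocks. Since $\Lambda^j$ contains the all-ones vector,
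$$\mathbf 1_B\in\Lambda^J\quad\text{for all }B\in\Pi. \tag{3}$$

*Differentiating the relations.* Extend each derivation to $K(\tau)$ by $\partial\tau=0$. For $\psi\in K(\tau)^k$ put $\nabla_\partial\psi=\partial\psi+\tau(\partial\alpha/\alpha)\psi$. Let $W_r$ be the $K(\tau)$-span of the vectors obtained from $V^\perp\subseteq K^k$ by applying at most $r$ such operators. We call these vectors the generators of $W_r$. Their entries are polynomials in $\tau$ of degree at most $r$, and the Leibniz rule gives $\nabla_\partial W_r\subseteq W_{r+1}$.

For a polynomial vector $\psi$, let $\psi(t)$ be its value at $\tau=t\bmod p$. We have $\partial\langle\psi(t),\alpha^t\rangle=\langle(\nabla_\partial\psi)(t),\alpha^t\rangle$. By induction, every generator $\psi$ satisfies
$$\langle\psi(t),\alpha^t\rangle=0\quad\text{for all }t\in T. \tag{4}$$
The spaces $W_r$ increase with $r$ and have dimension at most $k$. Dividing $[0,2JR]$ into $R$ equal intervals, we find $J\le i\le2JR$ with
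$$\dim W_{i+J}-\dim W_{i-J}\le k/R\le m/4. \tag{5}$$

*Passing to the limit.* Choose $\nu$ by Lemma 6 for $W_i$, and use this $\nu$ to define all the spaces $\overline W_r$. The operators $\nabla_\partial$ commute with multiplication by $\tau^\nu$. If $\psi$ has value $w$ at $\infty$, then $\tau^{-1}\nabla_\partial\psi$ has value $(\partial\alpha/\alpha)w$, because $\partial$ does not raise degrees. Hence $\Lambda\overline W_r\subseteq\overline W_{r+1}$. By (3),
$$\overline W_{i-J}\ \subseteq\ \bigoplus_{B\in\Pi}\mathbf 1_B\overline W_{i-J}\ \subseteq\ \overline W_i\ \subseteq\ \bigoplus_{B\in\Pi}\mathbf 1_B\overline W_i\ \subseteq\ \overline W_{i+J}.$$
By (5), all but at most $m/4$ blocks satisfy $\mathbf 1_B\overline W_i=\mathbf 1_B\overline W_{i-J}\subseteq\overline W_i$. More than $m/4$ blocks remain, so one of them has $|B|\le4k/m$. It is a proper subset because $\Pi$ has at least two blocks. Lemma 6 gives $\mathbf 1_BW_i\subseteq W_i$, and in particular $\mathbf 1_BV^\perp\subseteq W_i$.

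*Specializing.* Choose a basis of $W_i$ among its generators, and let $\Delta(\tau)$ be a nonzero maximal minor of this basis (with $\Delta=1$ if $W_i=0$). Since $m<k$,
$$\deg\Delta\le ki\le2kJR\le30k^3/m^2.$$
By Cramer's rule, for each $\beta\in V^\perp$ the vector $\Delta\cdot\mathbf 1_B\beta$ is a $K[\tau]$-combination of generators. If $t\in T$ and $\Delta(t)\ne0$, then (4) gives $\langle\beta,\mathbf 1_B\alpha^t\rangle=0$ for all $\beta\in V^\perp$. This means that $\mathbf 1_B\alpha^t\in V$. ■

Call indices $i,j$ equivalent if $\alpha_i/\alpha_j\in\overline{\mathbb F}$. We refer to the equivalence classes as the *classes of $\alpha$*.

**Lemma 8** *Let $T\subseteq[0,L)$, and suppose that $L\le p$ or $p\ge(3k)^8$. For all but at most $30k^4\sqrt L$ values $t\in T$, we have $\mathbf 1_A\alpha^t\in V$ for every class $A$ of $\alpha$.*

**Proof:** Call $t\in T$ *exceptional* if the conclusion fails for it. We first show, for arbitrary $T$ and by induction on $k$, that the exceptional values lie in at most $30k^3(k-1)$ residue classes modulo $p$. If $\alpha$ has one class, there are none. Otherwise take $B$ from Lemma 7, and let $T'$ be what remains of $T$ after removing the residue classes excluded there. For $t\in T'$, both $\mathbf 1_B\alpha^t$ and $\mathbf 1_{[k]\setminus B}\alpha^t$ lie in $V$. The induction hypothesis, applied with $T'$ to the restrictions of $\alpha$ to $B$ and to its complement, proves the claim.

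Put $Q=30k^4$. We next show that a set $T\subseteq[0,p^r)$ has at most $Q^r$ exceptional values. This is clear for $r=0$. For $0\le b<p$ put $T_b=\{u:b+pu\in T\}$. The vector $\alpha^p$ has the same classes as $\alpha$. Multiplying by $\alpha^b$, we see that $b+pu$ can be exceptional for $(\alpha,T)$ only if $u$ is exceptional for $(\alpha^p,T_b)$. At most $Q$ residues $b$ contribute, so the bound follows by induction on $r$.

Finally take $r=\lceil\log_pL\rceil$. If $L\le p$, then $Q^r\le Q$. Otherwise $p\ge(3k)^8\ge Q^2$, and $Q^r\le Qp^{(r-1)/2}\le Q\sqrt L$. ■

## 5 Cohesive polynomials have few supports

We use Bézout's theorem with two groups of variables. Let $X$ be an irreducible variety over $\overline{\mathbb F}$, in an affine space whose coordinates are divided into *light* and *heavy* ones. Let $m(X)$ be the dimension of the projection of $X$ to the heavy coordinates. Take the closure of $X$ in the corresponding product of two projective spaces. Let $\deg_iX$ be its intersection number with $i$ hyperplanes from the heavy factor and $\dim X-i$ hyperplanes from the light factor. The following properties of these mixed degrees are standard; see, for example, [9, Section 1.2].

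**Lemma 9**

1. *The $\deg_iX$ are nonnegative integers, not all zero, and $\deg_iX=0$ for $i>m(X)$.*
2. *Adding a free light coordinate leaves each $\deg_i$ unchanged. Adding a free heavy coordinate shifts the index $i$ up by one.*
3. *Let $F$ have degree at most $2$ in the light coordinates and at most $L$ in the heavy ones. If $F$ does not vanish identically on $X$, then the irreducible components $X'$ of $X\cap\{F=0\}$ have dimension $\dim X-1$, and*
$$\sum_{X'}\deg_iX'\le2\deg_iX+L\deg_{i+1}X.$$

**Theorem 10** *There is an absolute constant $C_0\ge1$ such that the following holds for all $k\ge2$ and $0<\theta\le1/2$. Up to translation in $\mathbb Z_N$, the number of supports of $\theta$-cohesive polynomials with $k$ terms is at most $\theta^{-C_0k}$ if $q$ is $k$-admissible, and at most $\theta^{-C_0k^2}$ for every $q$.*

**Proof:** We begin with the bound for every $q$. Let $f$ be $\theta$-cohesive. Apply Lemma 3 to $f$, with $\eta=\theta/2$ and $L$ a large multiple of $N$. We get a subgroup $H$ of index $n\le(12/\theta)^k$ and a union $P\subseteq Z(f)$ of its cosets with $\mu(Z(f)\setminus P)\le\theta/2$. Group the terms of $f$ by their exponents modulo $N/n$. Distinct characters of $H$ are linearly independent, so each group vanishes on $P$. If there were two or more groups, the smallest would contradict cohesion. Thus all exponents are congruent modulo $N/n$. Summing over $n$ leaves at most $\sum_nn^{k-1}\le(12/\theta)^{k^2}$ supports up to translation.

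From now on $q$ is $k$-admissible. Consider all ordered tuples $(d_1,\dots,d_k)$ with $d_1=0$ that list the exponents of some $\theta$-cohesive polynomial. Let $\mathcal F_0$ contain one such polynomial, with its terms in this order, for each tuple. Every translation class of supports gives at least $(k-1)!$ tuples. So it suffices to prove
$$|\mathcal F_0|\le(k-1)!\,\theta^{-O(k)}. \tag{6}$$

**Parameters.** Let $a\le k$ be given by (2), and put $m_0=4k/a$. Let $L_*$ be the least power of two above $(Ck/\theta)^8$, for a large absolute constant $C$. For $1\le m\le m_0$ put $\ell_m=L_*$. For $m>m_0$ let $\ell_m$ be the least power of two that is at least $120k^3/(\theta m^2)$. Then $\ell_1\ge\ell_2\ge\cdots\ge1$. Since $a\ge\max\{1,c_1\log k/\log(1/\theta)\}$, we have
$$L_*^{m_0}\le\theta^{-O(k)}. \tag{7}$$

**The potential.** We maintain a nonempty family $\mathcal F\subseteq\mathcal F_0$, an irreducible variety $X$, and a point $\xi_f\in X$ for each $f\in\mathcal F$. Put
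$$\mathrm{wt}(X)=\sum_{i\ge0}\ell_1\cdots\ell_i\,\deg_iX\ \ge1,\qquad\Phi=|\mathcal F|/\mathrm{wt}(X).$$
Initially $\mathcal F=\mathcal F_0$, the variety $X$ is the affine space with light coordinates $\gamma_1,\dots,\gamma_k$, and $\xi_f$ is the coefficient vector of $f$. Thus $\Phi=|\mathcal F_0|$.

Suppose that $m(X)\ge1$. A *cut* is a polynomial $F$ with three properties:

- it has light degree at most $2$ and heavy degree at most $\ell_{m(X)}$;
- it does not vanish identically on $X$;
- it vanishes at $\xi_f$ for at least a $\theta/4$ fraction of the $f\in\mathcal F$.

Whenever $\deg_{i+1}X\ne0$ we have $\ell_{m(X)}\le\ell_{i+1}$. So by Lemma 9 the components $X'$ of $X\cap\{F=0\}$ satisfy $\sum_{X'}\mathrm{wt}(X')\le3\,\mathrm{wt}(X)$. We can therefore replace $X$ by one component $X'$, and $\mathcal F$ by $\{f:\xi_f\in X'\}$, so that $\Phi$ falls by a factor of at most $12/\theta$. Applying a cut in this way lowers $\dim X$ by one.

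**Rounds.** We also maintain a partition $\pi$ of $[k]$ with the following property: if $i,j$ lie in one block, then $d_i-d_j$ is the same for all $f\in\mathcal F$. Initially $\pi$ consists of singletons. While $\pi$ has more than one block, we perform a round of three steps.

*Step 1.* Choose a progression $(yz^t)_t$ that is good for at least half of $\mathcal F$, and discard the other polynomials. In the first round, good means that the conclusion of Lemma 4 holds. In later rounds, it means that every block of $\pi$ of size at most $k/2$ is detected at length $L_*$. For each $f$ a random progression is good with probability at least $1/2$, by Lemma 4 or by Lemma 2 respectively. So the choice is possible.

*Step 2.* For a block $A$, let $d_A$ be the exponent with the least index in $A$. For $j\in A$, the offset $b_j=d_j-d_A$ does not depend on $f$. Add a free light coordinate $u_A$ and a free heavy coordinate $v_A$ for each block, except that $v_A$ is the constant $1$ for the block containing the index $1$. Extend each $\xi_f$ by $u_A=y^{d_A}$ and $v_A=z^{d_A}$. For $j\in A$ put
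$$\beta_j=\gamma_ju_Ay^{b_j},\qquad\alpha_j=v_Az^{b_j}.$$
For $B\subseteq[k]$ and $t\ge0$ put $F_{B,t}=\sum_{j\in B}\beta_j\alpha_j^t$. This polynomial has light degree at most $2$ and heavy degree at most $t$, and
$$F_{B,t}(\xi_f)=f_B(yz^t). \tag{8}$$

*Step 3.* The $\alpha_j$ are nonzero elements of the function field $K$ of $X$. Let $\pi(X)$ be the partition into the classes of $\alpha\in(K^*)^k$. Each of its blocks is a union of blocks of $\pi$. In the first round, call a block of $\pi(X)$ *unfinished* if it has fewer than $a$ elements. In later rounds, call it unfinished if it is also a block of $\pi$ and has at most $k/2$ elements. Apply cuts until $\pi(X)$ has no unfinished block, and then replace $\pi$ by $\pi(X)$. The property required of $\pi$ is preserved, because $\alpha_i/\alpha_j$ takes the value $z^{d_i-d_j}$ at $\xi_f$ and $z$ is a generator.

**The number of coordinates.** Let $n_r$ be the number of blocks after round $r$. Then $n_1\le k/a$, and $m(X)\le n_1-1$ at the end of the first round. In each later round, every new block but at most one contains two or more old blocks. Hence $n_{r+1}-1\le(n_r-1)/2$. The later rounds therefore add at most $2k/a$ heavy coordinates in total, and
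$$m(X)\le3k/a\le m_0\quad\text{after the first round.} \tag{9}$$
There are at most $k$ rounds and at most $9k$ coordinates altogether. So at most $9k$ cuts are applied.

**Cuts exist.** Suppose that $\pi(X)$ has an unfinished block. Then $\pi(X)$ has at least two blocks, so some $v_A$ from the current round is not constant on $X$. Put $m=m(X)\ge1$ and $L=\ell_m$. If $L\ge N$, then $v_A^N-1$ is a cut. So assume $L<N$. For prime $q$ this gives $L<p$.

Let $T$ be the set of $t\in[0,L)$ for which $F_{[k],t}$ vanishes identically on $X$, and let $V=\mathrm{span}_K\{\alpha^t:t\in T\}$. Then $\beta\in V^\perp$. We claim that some set $B$ has the following two properties:

(i) $B$ is detected at length $L$ for every $f\in\mathcal F$;

(ii) $\mathbf 1_B\alpha^t\in V$ for all but at most $\theta L/4$ values $t\in T$.

If $m\le m_0$, then $L=L_*$ and we let $B$ be an unfinished block. Property (i) holds by Step 1. Property (ii) holds by Lemma 8, since $30k^4\sqrt{L_*}\le\theta L_*/4$.

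If $m>m_0$, then by (9) we are in the first round. Here $m$ is the transcendence degree of the field generated by the ratios $\alpha_i/\alpha_j$. Take $B$ from Lemma 7. We have $|B|\le4k/m<a$ and $L\ge k$, so (i) holds by Step 1. Since $30k^3/m^2\le\theta L/4$, property (ii) follows once $L\le p$. This is already known for prime $q$. Otherwise $m_0<m<k$ gives $a>4$, so $1/\theta\le k$ by (2), and $L\le240k^4\le p$. This proves the claim.

By (ii), $F_{B,t}$ vanishes on $X$ for all but at most $\theta L/4$ values $t\in T$. Fix $f\in\mathcal F$. By (i) and (8), at least $\theta L/2$ values $t\in[0,L)$ satisfy $F_{[k],t}(\xi_f)=0$ and $F_{B,t}(\xi_f)\ne0$. At least $\theta L/4$ of them lie outside $T$. By averaging, some $t\in[0,L)\setminus T$ has $F_{[k],t}(\xi_f)=0$ for at least a $\theta/4$ fraction of $\mathcal F$. This $F_{[k],t}$ is a cut.

**The count.** At the end $\pi$ has a single block. Since $d_1=0$, the whole tuple of exponents is determined. So $|\mathcal F|=1$ and $\Phi\le1$.

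We now collect the losses in $\Phi$. Step 1 costs a factor of at most $2^k$ in total, and the cuts cost at most $(12/\theta)^{9k}$. By Lemma 9, Step 2 costs $\ell_1\cdots\ell_{k-1}$ in the first round and at most $L_*^{m_0}$ in all later rounds together. Therefore
$$\frac{|\mathcal F_0|}{(k-1)!}\le\frac{2^k(12/\theta)^{9k}L_*^{2m_0}}{(k-1)!}\prod_{m=1}^{k-1}\frac{240k^3}{\theta m^2}\le\theta^{-O(k)}\left(\frac{k^{k-1}}{(k-1)!}\right)^3\le\theta^{-O(k)},$$
where we used (7) and $k^{k-1}/(k-1)!\le e^k$. This proves (6). ■

## 6 Random points work for all sparse polynomials at once

**Theorem 11** *There is an absolute constant $C$ such that the following holds. Let $k\ge1$ and $0<\epsilon\le1/2$. Put $\Gamma=1$ if $q$ is $k$-admissible and $\Gamma=k$ otherwise. Let $x_1,\dots,x_s$ be independent uniform elements of $\mathbb F_q^*$, where $s\ge C\Gamma k\epsilon^{-2}\log(1/\epsilon)$. With probability $1-\exp(-\Omega(\epsilon^2s))$, every nonzero $k$-sparse $f\in\mathbb F_q[x]$ satisfies*
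$$|\{i\in[s]:f(x_i)=0\}|\le\left(\frac{\deg f}{q-1}+\epsilon\right)s.$$

**Proof:** For every polynomial $g$ with at least two terms, fix a sub-sum $\hat g=g_B$ attaining the minimum in Definition 1. For $2\le n\le k$ put
$$w_n=\sqrt{k/n},\qquad r_n=\frac{\epsilon s}{16w_n},\qquad j_n=\left\lceil w_n+2\log(16ew_n/\epsilon)\right\rceil.$$
Then $nj_n=O(k\log(1/\epsilon))$. For large $C$ we also have $r_n\ge8C_0\Gamma n$.

Fix one representative $D$ of each translation class of $n$-element subsets of $\mathbb Z_N$. For $J\subseteq[s]$ with $|J|<n$, let $g_{D,J}$ be the first polynomial, in some fixed order, that has support exactly $D$ and vanishes at $x_i$ for all $i\in J$. It depends only on $D$ and on the points indexed by $J$. Call $(D,J)$ *bad* if $g=g_{D,J}$ exists and one of the following holds:

(a) $\theta(g)>2^{-j_n}$, and more than $(\mu(Z(g))+\epsilon/4)s$ indices $i\notin J$ have $x_i\in Z(g)$;

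(b) $\theta(g)\le2^{-j_n}$, and more than $r_n$ indices $i\notin J$ have $x_i\in Z(g)\setminus Z(\hat g)$.

We first show that bad pairs are unlikely. Fix $n$ and $J$, and condition on the points indexed by $J$. This fixes every $g_{D,J}$. By Theorem 10, at most $2^{C_0\Gamma nj_n}=\exp(O(\Gamma k\log(1/\epsilon)))$ representatives $D$ have $\theta(g)>2^{-j_n}$. For each of them, (a) has probability at most $\exp(-\epsilon^2s/8)$ by Hoeffding's inequality.

Event (b) is impossible if $\theta(g)=0$. For $j\ge j_n$, Theorem 10 shows that at most $2^{2C_0\Gamma nj}\le2^{jr_n/4}$ representatives have $2^{-j-1}<\theta(g)\le2^{-j}$. For each of them, the Chernoff bound shows that (b) has probability at most
$$\left(es2^{-j}/r_n\right)^{r_n}\le2^{-jr_n/2}.$$
Summing over $D$ and $j$ gives at most $2\cdot2^{-j_nr_n/4}\le2\cdot2^{-\epsilon s/64}$. There are at most $k(es/k)^k$ choices of $n$ and $J$. So for large $C$, with probability $1-\exp(-\Omega(\epsilon^2s))$ no pair is bad. We assume this from now on.

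Let $\rho(D)$ be the maximum of $\mu(Z(h))$ over nonzero $h$ with support contained in $D$. It is invariant under translation and does not increase when $D$ shrinks. Let $f$ have $n$ terms, where $2\le n\le k$, and let $I=\{i:f(x_i)=0\}$. Multiplying $f$ by a monomial, we may assume that its support $D$ is a representative.

The vectors $(x_i^d)_{d\in D}$ with $i\in I$ lie in a hyperplane. Choose $J\subseteq I$ indexing a basis of their span, so that $|J|<n$. Then $g=g_{D,J}$ exists, since $f$ is a candidate, and $g$ vanishes at $x_i$ for all $i\in I$. The pair $(D,J)$ is not bad, so
$$|I|\le n+(\rho(D)+\epsilon/4)s\qquad\text{or}\qquad|I|\le n+r_n+|\{i:\hat g(x_i)=0\}|.$$
In the second case we repeat the argument with $\hat g$, which has at most $n/2$ terms and support inside $D$. We stop when the first case occurs, or when we reach a monomial, which has no roots in $G$.

The number of terms is at least halved at every step. So the terms $n$ sum to at most $2k$, and the terms $r_n$ sum to at most $(\epsilon s/16)\sum_{l\ge0}2^{-l/2}\le\epsilon s/4$. Hence
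$$|I|\le(\rho(D)+\epsilon/2)s+2k\le(\rho(D)+\epsilon)s.$$
If $\deg f<N$, then the support of $f$ satisfies $\rho(D)\le\deg f/N$. If $\deg f\ge N$, the assertion is trivial. ■

### 6.1 Noisy interpolation with unknown monomials

We use the notion of an interpolating set from [18].

**Definition 12** *Let $\mathcal L\subseteq\mathbb F_q[x]$. A multi-set $S\subseteq\mathbb F_q$ is a $\lambda$-noisy interpolating set for $\mathcal L$ if every word in $\mathbb F_q^{|S|}$ is within Hamming distance $\lambda|S|$ of the evaluation on $S$ of at most one member of $\mathcal L$.*

**Theorem 13** *There is an absolute constant $C$ such that the following holds. Let $0<\delta<1$ and $0<\epsilon<\delta/2$, and let $\mathcal L$ be the set of all $k$-sparse polynomials in $\mathbb F_q[x]$ of degree at most $(1-\delta)q$. Suppose that either*

- *$q$ is prime or $p\ge(6k)^8$, and $s\ge Ck\,\epsilon^{-2}\log(1/\epsilon)$; or*
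- *$q$ is any prime power, and $s\ge Ck^2\epsilon^{-2}\log(1/\epsilon)$.*

*Then a multi-set $S$ of $s$ independent uniform elements of $\mathbb F_q$ satisfies*
$$\Pr\left[S\text{ is a }(\delta/2-\epsilon)\text{-noisy interpolating set for }\mathcal L\right]\ge1-\exp(-\Omega(\epsilon^2s)).$$

**Proof:** Put $\eta=\epsilon/2\le1/4$, and let $s'$ be the number of nonzero points of $S$. By Hoeffding's inequality we may assume that $|s'-sN/q|\le\eta s$, and in particular that $s'\ge s/4$. Condition on the positions of the nonzero points, and apply Theorem 11 to these points with parameters $2k$ and $\eta$.

Let $f$ be the difference of two distinct members of $\mathcal L$, and let $d=\deg f\le(1-\delta)q$. If $f(0)\ne0$, then $f$ vanishes on at most $(d/N+\eta)s'\le(d/q+2\eta)s$ points of $S$. If $f(0)=0$, we apply this bound to $f/x$, which has degree $d-1$, and add the at most $(1/q+\eta)s$ occurrences of $0$ in $S$. In both cases $f$ is nonzero on at least $(\delta-3\eta)s>2(\delta/2-\epsilon)s$ points of $S$. The triangle inequality completes the proof. ■

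## 7 Conclusions

Over prime fields and fields of large characteristic, not knowing the monomials costs only a constant factor in the number of evaluations needed for noisy interpolation. Three questions remain open.

- Does the linear bound hold over every finite field, for instance over $\mathbb F_{2^n}$? We prove only $O(k^2)$ there. The obstacle is Lemma 7, which is vacuous when $p$ is smaller than the number of excluded residue classes.
- Our interpolating sets are random. Saraf and Yekhanin asked for explicit sets of size $O(k)$ when the monomials are known. Theorem 13 shows that over prime fields one may even ask for a single explicit set that serves all choices of monomials.
- Is there a set of $O(k)$ points from which a constant fraction of errors can be corrected in time polynomial in $k$ and $\log q$? Our argument gives no efficient decoder.

## References

[1] Arpon Basu, Pravesh Kothari, Raghu Meka, and Stefan Tudose. Optimal sparsifiers for abelian Cayley graphs. arXiv:2607.08261, 2026.

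[2] Michael Ben-Or and Prasoon Tiwari. A deterministic algorithm for sparse multivariate polynomial interpolation. In *20th ACM Symposium on Theory of Computing (STOC)*, pages 301–309, 1988.

[3] Jingguo Bi, Qi Cheng, and J. Maurice Rojas. Sub-linear root detection, and new hardness results, for sparse polynomials over finite fields. *SIAM Journal on Computing*, 45:1433–1447, 2016.

[4] Enrico Bombieri, Julia Mueller, and Umberto Zannier. Equations in one variable over function fields. *Acta Arithmetica*, 99:27–39, 2001.

[5] Joshua Brakensiek and Venkatesan Guruswami. Redundancy is all you need. In *57th ACM Symposium on Theory of Computing (STOC)*, 2025.

[6] W. Dale Brownawell and David Masser. Vanishing sums in function fields. *Mathematical Proceedings of the Cambridge Philosophical Society*, 100:427–434, 1986.

[7] Ran Canetti, John Friedlander, Sergei Konyagin, Michael Larsen, Daniel Lieman, and Igor Shparlinski. On the statistical properties of Diffie-Hellman distributions. *Israel Journal of Mathematics*, 120:23–46, 2000.

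[8] Matthew Comer, Erich Kaltofen, and Clément Pernet. Sparse polynomial interpolation and Berlekamp/Massey algorithms that correct outlier errors in input values. In *International Symposium on Symbolic and Algebraic Computation (ISSAC)*, 2012.

[9] Carlos D'Andrea, Teresa Krick, and Martín Sombra. Heights of varieties in multiprojective spaces and arithmetic Nullstellensätze. *Annales Scientifiques de l'École Normale Supérieure*, 46:549–627, 2013. arXiv:1103.4561.

[10] Harm Derksen. A Skolem-Mahler-Lech theorem in positive characteristic and finite automata. *Inventiones Mathematicae*, 168:175–224, 2007.

[11] Sally Floyd and Manfred Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21:269–304, 1995.

[12] Joos Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24:239–277, 1983.

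[13] Erich Kaltofen and Clément Pernet. Sparse polynomial interpolation codes and their decoding beyond half the minimal distance. In *International Symposium on Symbolic and Algebraic Computation (ISSAC)*, 2014. arXiv:1403.3594.

[14] Erich Kaltofen and Zhi-Hong Yang. Sparse interpolation with errors in Chebyshev basis beyond redundant-block decoding. arXiv:1912.05719, 2019.

[15] Zander Kelley. Roots of sparse polynomials over a finite field. arXiv:1602.00208, 2016.

[16] Sanjeev Khanna, Aaron Putterman, and Madhu Sudan. Code sparsification and its applications. In *35th ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 2024.

[17] Diego Mirandola and Gilles Zémor. Critical pairs for the product Singleton bound. *IEEE Transactions on Information Theory*, 61:4928–4937, 2015. Statements are numbered as in arXiv:1501.06419.

[18] Shubhangi Saraf and Sergey Yekhanin. Noisy interpolation of sparse polynomials, and applications. *Electronic Colloquium on Computational Complexity (ECCC)*, TR11-044, 2011.

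[19] David Speyer. Tropical linear spaces. *SIAM Journal on Discrete Mathematics*, 22:1527–1558, 2008.

[20] Vladimir Vapnik and Alexey Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

[21] José Felipe Voloch. Diagonal equations over function fields. *Boletim da Sociedade Brasileira de Matemática*, 16:29–39, 1985.
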